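# Exact Registration of Simple Morse Functions to Principal Components: Near-Linear Dimension on Surfaces, No Finite Dimension Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kneip and Ramsay (2008) showed that curves with at most $k$ interior critical points can be warped into a linear space of dimension $k+2$. We determine how far this principle extends to functions on compact manifolds. We consider simple Morse functions with at most $k$ features, boundary features included, and allow any diffeomorphism as a warping function. On each closed surface, all such functions can be registered exactly and consistently to one linear space of dimension $O(k\log^2k)$. On each compact surface with boundary, dimension $k\exp(O(\sqrt{\log k}))$ suffices. At least $k-1$ dimensions are needed for large $k$, so the exponent one is optimal. On every compact manifold of dimension three or more the principle fails. There is a fixed number of features for which no finite dimension suffices, even if homeomorphic warps and a fixed uniform error are allowed.

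## 1 Introduction to the image registration problem

Suppose that we observe smooth random functions $x_1,\dots,x_n$ on a common domain $M$, such as images on a disc, temperature fields on a sphere, or intensities in a solid body. Their peaks, pits and saddles differ in height and in position. Registration seeks transformations $h_i$ of $M$ for which the functions

$$y_i=x_i\circ h_i \tag{1}$$

have a simple linear structure. We ask how many principal components are needed to describe the $y_i$ without error when we know only a bound on the number of features.

For $M=[0,1]$, Proposition 1 of Kneip and Ramsay (2008) gives $k+2$ components for curves with at most $k$ interior critical points. Counting the endpoints, this is one component per feature. The result rests on the existence of polynomials with prescribed extremal values, which goes back to Davis (1957). Wagner and Kneip (2019) developed registration of curves to low-dimensional spaces further, and Chakraborty and Panaretos (2021) studied the role of rank in identifiability. Fernández Corral and Saleh (2025) found the least degree of a warped polynomial representation on an interval. For several variables they give a density statement and numerical experiments. We know of no earlier counterpart of the Kneip–Ramsay bound for a domain of dimension two or more.

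The extrema of a curve occur in a row, whereas the contours of an image branch and nest. Their arrangement is recorded by a graph (Reeb, 1946), and the number of possible graphs grows exponentially with the number of features. Providing separate basis functions for each graph would therefore be very expensive. We show that all arrangements can share a space of nearly linear dimension. From dimension three on, a valley can wind around arbitrarily often without acquiring new features, and we show that this rules out every finite dimension.

Several tools come from other work.

- The decomposition of a surface into Morse "atoms" is classical. See Bolsinov and Fomenko (2004) and, for surfaces with boundary, Izosimov and Khesin (2017) and Kirillov (2020).
- Representing trees by rounded intervals, with the largest subtree placed last, is an idea from ancestry labeling (Fraigniaud and Korman, 2010; Dahlgaard, Knudsen and Rotbart, 2015). Gordon (2026) obtained an almost linear family of intervals for ordered forests. Our Lemma 2 is a variant of these results that counts each interval jointly with its children.
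- The negative result estimates the natural pseudodistance (Donatini and Frosini, 2004) by interleaving sublevel sets, as in Cohen-Steiner, Edelsbrunner and Harer (2007).

Section 2 fixes the setting and Section 3 states the results. Section 4 describes the construction, and the proofs are in Appendix A.

## 2 Registration procedures on a manifold

Throughout, $M$ is a compact connected smooth manifold, orientable or not, whose boundary $\partial M$ may be empty. Smooth means $C^\infty$, and $\|\cdot\|$ is the supremum norm.

### 2.1 Warping functions

A *warping function* is an element of the group $\mathcal H$ of smooth diffeomorphisms of $M$. The identity is denoted by $\mathcal I$. The functions that can be registered exactly to a linear space $\mathcal S\subset C^\infty(M)$ form the set

$$\mathcal X_{\mathcal S}=\{y\circ g \mid y\in\mathcal S,\ g\in\mathcal H\}.$$

### 2.2 Features

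A *feature* of a smooth function $x$ is a critical point of $x$ or of its restriction to $\partial M$. We call $x$ a *simple Morse function* if

i) $dx\neq0$ at every point of $\partial M$;

ii) every feature is a nondegenerate critical point of $x$ or of $x|_{\partial M}$, respectively;

iii) no connected component of a level set contains two features.

These conditions hold on an open dense subset of $C^\infty(M)$. We write $\mathcal X_k$ for the set of simple Morse functions with at most $k$ features. No bounds are imposed on derivatives or on the separation of the features.

### 2.3 Consistency

Following Kneip and Ramsay (2008), a registration procedure on a function space $\mathcal X$ is a measurable map $\mathcal R:\mathcal X\to\mathcal H$. It is *consistent* if its synchronized space $\{x\circ\mathcal R(x)\mid x\in\mathcal X\}$ is a convex subset of $\mathcal X$ on which $\mathcal R=\mathcal I$. We use the $C^\infty$ topologies and understand measurability in the universal sense, that is, with respect to the completion of every Borel probability measure.

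## 3 Registration of images to principal components

**Proposition 1:** Let $M$ be a compact connected surface and let $k\ge3$.

a) There are smooth functions $\xi_1,\dots,\xi_p$, depending only on $M$ and $k$, whose span $\mathcal S$ satisfies $\mathcal X_k\subset\mathcal X_{\mathcal S}$, with

$$p\le\begin{cases}C_M\,k(\log k)^2&\text{if }\partial M=\emptyset,\\[2pt] C_M\,k\exp\big(c\sqrt{\log k}\big)&\text{in general.}\end{cases}\tag{2}$$

Here $C_M$ depends only on $M$, and $c$ is an absolute constant.

b) There is a consistent registration procedure on $\mathcal X_{\mathcal S}$ whose synchronized space is $\mathcal S$.

c) If $k$ is sufficiently large, depending on $M$, there is a uniformly bounded random element $x$ of $\mathcal X_k$ such that $P(x\in\mathcal X_{\mathcal S'})=0$ for every linear space $\mathcal S'\subset C^\infty(M)$ of dimension less than $k-1$.

The proof is in Appendix A.

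To interpret the result, let $x$ be any random element of $\mathcal X_k$ with $\mathrm E\|x\|^2<\infty$, and fix an area measure on $M$. The registered function $y=x\circ\mathcal R(x)$ lies in $\mathcal S$, and $\|y\|=\|x\|$. Its covariance operator therefore has rank at most $p$, and almost surely

$$x\circ\mathcal R(x)=\mathrm E[y]+\sum_{j=1}^p c_j\zeta_j, \tag{3}$$

where $\zeta_j$ and $c_j$ are the principal components and scores of $y$. No residual variance is left. By a) and c), the least dimension of a linear space to which all of $\mathcal X_k$ can be registered is $k^{1+o(1)}$ on every compact connected surface.

The next result shows that the restriction to surfaces is necessary.

**Proposition 2:** Let $\dim M\ge3$. There are constants $k_0$ and $B$, depending only on $M$, with the following property. For every sequence $1/2\ge\varepsilon_1\ge\varepsilon_2\ge\cdots$ tending to zero, there is a random element $x$ of $\mathcal X_{k_0}$ with $\|x\|\le B$ such that

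$$P\Big(\inf_{h}\ \inf_{y\in\mathcal S}\|x\circ h-y\|\ge\tfrac14\Big)\ge\varepsilon_p \tag{4}$$

for every $p\ge1$ and every $p$-dimensional space $\mathcal S$ of continuous functions. Here $h$ ranges over all homeomorphisms of $M$.

In particular, no finite-dimensional $\mathcal S$ satisfies $\mathcal X_{k_0}\subset\mathcal X_{\mathcal S}$. Moreover, the probability of a substantial uniform error can be forced to decrease arbitrarily slowly as components are added.

## 4 A construction of the synchronized space

We cut an image along contours into pieces of bounded complexity. We then move every piece to a position taken from a short fixed list, and attach a bounded number of basis functions to each position. The listed positions overlap, but those used by any one image have disjoint interiors.

### 4.1 Tiles and dictionaries

A *cut* of a surface $M$ is either a smooth embedded two-sided circle in its interior, or a smooth embedded arc that meets $\partial M$ transversally and exactly at its endpoints. Finitely many disjoint cuts divide $M$ into closed connected *pieces*.

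A nonempty system of disjoint cuts is a *tiling* if each cut borders two different pieces and each piece has at most four cuts, or at most three when $\partial M=\emptyset$. Its pieces are called *tiles*. A piece is a *product* if it is diffeomorphic to $\gamma\times[0,1]$ with cuts $\gamma\times\{0\}$ and $\gamma\times\{1\}$. To *pad* a tiling is to add finitely many parallel copies of its cuts.

A finite family $\mathcal D$ of tiles is an *$n$-dictionary* if every tiling with at most $n$ tiles can be padded and then carried by a warping function to a tiling whose tiles all belong to $\mathcal D$.

**Lemma 1:** If $\mathcal D$ is a $3k$-dictionary, then $\mathcal X_k\subset\mathcal X_{\mathcal S}$ for a linear space $\mathcal S\subset C^\infty(M)$ of dimension at most $C|\mathcal D|$, where $C$ is absolute.

### 4.2 Trees and intervals

The nesting of cuts inside a disc is described by a tree, which we represent by intervals. In this representation, intervals are closed and have integer endpoints and positive length. Powers of two and of four include $1$.

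A *pattern* $(I;I_1,\dots,I_j)$, with $0\le j\le3$, consists of an interval and $j$ pairwise disjoint proper subintervals. A *drawing* of a rooted tree assigns intervals to the nodes so that each node and its children give a pattern. If the tree is ordered, the children must appear in their order from left to right. To *pad* a tree is to insert nodes with a single child, either into edges or above the root.

**Lemma 2:** Let $n\ge3$, and consider either (i) ordered rooted trees with at most three children per node, or (ii) unordered rooted trees with at most two children per node.

There are a function $F$ on $\{1,\dots,n\}$ with $F(s)/s\ge1$ nondecreasing, a power of two $N\ge20F(n)$, and a set $\mathcal P$ of patterns in $[0,N]$ with the following property. Given a tree with $s\le n$ nodes and an interval $J\subset[0,N]$ whose length is a power of two and at least $2F(s)$, some padding of the tree has a drawing with root interval $J$ and all patterns in $\mathcal P$. Moreover,

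$$N\log N+|\mathcal P|\le\begin{cases}Cn\exp(c\sqrt{\log n})&\text{in case (i)},\\ Cn(\log n)^2&\text{in case (ii)},\end{cases}$$

with absolute constants $C$ and $c$.

**Lemma 3:** For $n\ge3$, a compact connected surface $M$ has an $n$-dictionary with at most $C_M(N\log N+|\mathcal P|)$ tiles. Here $N$ and $\mathcal P$ come from case (i) of Lemma 2, and may be taken from case (ii) if $\partial M=\emptyset$.

The two bounds in (2) differ because arcs have a fixed order along the boundary, while disjoint interior discs can be moved past one another.

## 5 Discussion and Conclusions

For simple Morse functions, the passage from boundedly many features to finitely many principal components extends from intervals to every compact surface, and to no compact manifold of higher dimension. On a closed surface it costs $O(\log^2k)$ components per feature. We do not know whether $O(k)$ components suffice.

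Our regularity assumptions are stronger than those of the result for curves. We have not treated degenerate critical points, saddles joined by a contour, or functions of finite smoothness. We also give no bound on the distortion of the warping functions, and do not claim that they are isotopic to the identity. On an oriented surface they can be made orientation preserving by doubling $p$: it suffices to add to $\mathcal S$ its composition with one orientation-reversing diffeomorphism.

For volume data, Proposition 2 shows that a finite-rank amplitude model is a substantive assumption. It does not follow from a bound on the number of features, however flexible the warping functions are.

## 6 Appendix A

We use the following standard facts of differential topology: the Morse lemma and its boundary version, genericity of Morse functions, uniqueness of collars, isotopy extension, the smooth Schoenflies theorem, and the classification of compact surfaces. For the use of the last of these to classify systems of curves, see Farb and Margalit (2012, Section 1.3).

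### Proof of Lemma 1

*Step 1: atoms.* Let $x\in\mathcal X_k$. For a feature $\tau$, define the *atom* $A_\tau$ as the component of $\{|x-x(\tau)|\le\delta\}$ that contains $\tau$. For small $\delta>0$ the atoms are disjoint, by condition iii) of Section 2.2, and each contains one feature. We also take $\delta$ so small that any two unequal feature values differ by at least $(|\mathcal D|+2)\delta$.

Off the features there is a smooth vector field $X$, tangent to $\partial M$, with $Xx=1$. Its flow shows that the rest of $M$ consists of products. Each joins an upper cut of one atom to a lower cut of another, and $x$ rises by at least $|\mathcal D|\delta$ across it.

Put $m=(x-x(\tau))/\delta$. We claim that the pairs $(A_\tau,m)$ belong, up to diffeomorphism, to a fixed finite list. In suitable coordinates at $\tau$, we have $m=\pm u^2\pm v^2$, or $m=\pm u^2\pm v$ on $\{v\ge0\}$. If the two signs agree, the atom is the set $\{|m|\le1\}$ in this chart.

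Otherwise, take the part of $\{|m|\le1\}$ with $|uv|\le1$ in the interior case, or with $|u|\le2$ in the boundary case. It lies in the chart when $\delta$ is small. It has at most four level sides, and it has four or two further sides, respectively, that cross all levels. Choose $X$ tangent to these further sides. Its flow shows that the remainder of the atom consists of strips $[0,1]\times[-1,1]$ on which $m$ is the second coordinate. Each strip joins one such side to another or to $\partial M$, and the attaching maps preserve $m$. This leaves finitely many possibilities and proves the claim.

Every cut of such an atom contains one of the level sides, so an atom has at most four cuts. If $\partial M=\emptyset$, an atom has the homotopy type of a point or a figure eight, and so has at most three. The atoms and products thus form a tiling with at most $k+2k$ tiles.

*Step 2: the space.* For each cut $\gamma$ of a member of $\mathcal D$, fix a smooth function $\nu_\gamma$ near $\gamma$ that has no features and vanishes exactly on $\gamma$.

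Fix $P\in\mathcal D$ and a pair $(A,m)$ from the finite list. Consider the diffeomorphisms $g:P\to A$ that match the cuts. Call $g$ and $g'$ equivalent if $g^{-1}\circ g'$ maps every cut to itself and preserves its orientation. There are at most $4!\,2^4$ classes. By uniqueness of collars, each class contains a representative $g_0$ such that

$$m\circ g_0=\pm(1-|\nu_\gamma|)\quad\text{near each cut }\gamma\text{ of }P.$$

Choose one such representative per class. Let $V_P$ be spanned by the constants and these functions $m\circ g_0$, for all pairs in the list.

If $P$ is a product, choose also a product coordinate $v:P\to[0,1]$ with $v=|\nu_\gamma|$ near one cut $\gamma$ and $1-v=|\nu_{\gamma'}|$ near the other cut $\gamma'$. Add $v$ and $\sigma(v)$ to $V_P$, where $\sigma$ is a fixed smooth nondecreasing function equal to $0$ near $0$ and to $1$ near $1$.

The dimension of $V_P$ is bounded by an absolute constant $C$. Extend its elements by zero outside $P$. Let $\mathcal S$ consist of the smooth functions on $M$ that agree almost everywhere with an element of $\sum_{P\in\mathcal D}V_P$. Then $\dim\mathcal S\le C|\mathcal D|$.

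*Step 3: the registered function.* Apply the dictionary property to the tiling of Step 1, placing the parallel copies on the product side of each cut. After warping $x$, we may assume that every atom belongs to $\mathcal D$, and that every product between atoms is a chain of at most $|\mathcal D|$ product tiles from $\mathcal D$.

On an atom $P$ we have $x=x(\tau)+\delta\,m\circ g$ for some $g:P\to A$. Let $g_0$ represent the class of $g$, and set

$$y=x(\tau)+\delta\,m\circ g_0,\qquad h=g^{-1}\circ g_0\qquad\text{on }P.$$

Then $x\circ h=y$ on $P$.

On each chain, assign equally spaced values to the cuts, starting and ending with the values of $x$ at the two ends. Consecutive values differ by at least $\delta$. On a tile with value $a$ at $v=0$ and value $b$ at $v=1$, set

$$y=a+\operatorname{sign}(b-a)\big[\delta v+(|b-a|-\delta)\sigma(v)\big].$$

Near every cut $\gamma$, the function $y$ equals a constant plus $\delta|\nu_\gamma|$ on one side and the same constant minus $\delta|\nu_\gamma|$ on the other. Hence $y$ is smooth, so $y\in\mathcal S$. It has no features on the chains.

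*Step 4: the warping function.* Let $X$ be a vector field as in Step 1 for the present $x$. Pull it back by $h$ on the atoms, and extend the result smoothly across the chains to a field $Y$ that is tangent to $\partial M$ and satisfies $Yy=1$. Such extensions exist locally and can be combined by a partition of unity. Denote the flows of $X$ and $Y$ by $\Phi$ and $\Psi$.

Consider a chain with lower cut $\gamma$, across which $x$ and $y$ rise by $T$. Each flow identifies it with $\gamma\times[0,T]$. Since $h$ preserves the orientations of both end cuts, the diffeomorphisms $h|_\gamma$ and $\Phi_{-T}\circ h\circ\Psi_T$ of $\gamma$ preserve orientation. As $\gamma$ is an arc or a circle, they are joined by a smooth path $(\beta_t)_{0\le t\le T}$ of diffeomorphisms that is constant near both ends. Define

$$h(\Psi_t(u))=\Phi_t(\beta_t(u)),\qquad u\in\gamma,\quad 0\le t\le T.$$

This extends $h$ over the chain and satisfies $x\circ h=y$. Near an end cut, $h$ conjugates $\Psi$ to $\Phi$ on both sides, so it is a local diffeomorphism there. Thus $h\in\mathcal H$ and $x\in\mathcal X_{\mathcal S}$. ∎

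### Proof of Lemma 2

In each case we choose $F$ and an integer $R$. We then let $N$ be the least power of two that is at least $20F(n)$, and put $D=(R+1)(1+\log_2N)$ and $F(0)=0$.

*Case (i).* Set

$$\alpha=(\log n)^{-1/2},\qquad \rho=40^{1/\alpha},\qquad R=\lceil20\rho/\alpha\rceil,\qquad F(s)=10s^{1+\alpha}.$$

Call an integer *round* if it equals $jq$, with $0\le j\le R$ an integer and $q$ a power of two. Call $[a,b]$ *centered* if some power of two $q$ divides $a+b$ and satisfies $b-a\le Rq$. Within $[0,N]$ one can take $q\le N$. So there are at most $D$ round numbers, and at most $D$ centered intervals with a given left endpoint.

The least power of two $q\ge\ell/R$ satisfies $q-1\le2\ell/R$. This gives two rounding rules:

- An integer $\ell\ge0$ can be increased by at most $2\ell/R$ to a round number.
- An interval of length $\ell$ can be shortened on the right by at most $2\ell/R$ to a centered interval.

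Put into $\mathcal P$ all patterns of centered intervals in which the left endpoint of each child is at a round distance from an endpoint of the parent. There are at most $ND(1+2D^2)^3$ of them.

We show by induction that a tree with $s\le n$ nodes can be drawn with any centered root interval $[a,b]\subset[0,N]$ of length at least $F(s)$. This is clear for $s=1$. For $s>1$, let $s_1\ge s_2\ge s_3\ge0$ be the sizes of the subtrees at the children, with zero for missing children.

Suppose first that $s_2\le s/\rho$. Let $u$ be the least power of two that is at least $2F(s_2)$, so that $u\le1+4F(s_2)$. Then

$$F(s)-F(s_1)\ge10s^\alpha(1+s_2)\ge10+40F(s_2)\ge10u.$$

Give the largest subtree the interval $[a+5u,b-5u]$, which is centered and has length at least $F(s_1)$. Place the other children, in the required order, in intervals chosen from

$$[a+u,a+2u],\quad[a+3u,a+4u],\quad[b-4u,b-3u],\quad[b-2u,b-u].$$

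Shorten these to centered intervals. Their lengths remain at least $u/2\ge F(s_2)$, and the resulting pattern lies in $\mathcal P$.

Suppose next that $s_2>s/\rho$. Since $s_2\le s/2$ and $1-2^{-\alpha}\ge\alpha/2$,

$$\sum_iF(s_i)\le F(s)-10s^\alpha-10s^\alpha s_2(1-2^{-\alpha})\le F(s)-10-\frac{10F(s)}R. \tag{5}$$

Place the children from left to right, measuring positions from $a$. Let $e$ be the last position used, initially $0$. For a subtree of size $s'$, increase $e+1$ to a round number and start there an interval of length $\lceil(1+4/R)F(s')\rceil$. Shorten it to a centered interval, whose length is still at least $F(s')$.

As long as $e+1\le F(s)$, this advances $e$ by at most $2+2F(s)/R+(1+4/R)F(s')$. There are at most three children, so (5) shows inductively that $e\le F(s)-4$ throughout. The children therefore fit, and the pattern lies in $\mathcal P$. This completes the induction.

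Finally, every interval $J$ allowed in the lemma has length at least $20$. It thus contains a centered proper subinterval $J^*$ of at least half its length. Fix one for each $J$, add the $O(N\log N)$ patterns $(J;J^*)$ to $\mathcal P$, and insert one node above the root. The size bound follows from $N\le400n\,e^{\sqrt{\log n}}$ and $D=\exp(O(\sqrt{\log n}))$.

*Case (ii).* Set $R=16\lceil\log_2n\rceil$ and

$$F(s)=4096\,s\prod_{0\le i<\lfloor\log_2s\rfloor}\big(1+8/R+8\cdot2^{-i/3}\big).$$

Then $N=O(n)$ and $D=O(\log^2n)$.

For a power of four $q$, let $L(q)=q\min(R,\sqrt q)$. Call $[a,b]$ *anchored* if some such $q$ divides $b$ and satisfies $b-a\le L(q)$. Call it *aligned* if $q$ can be chosen to divide $a$ as well. Moving the left endpoint to the right keeps an interval anchored. In $[0,N]$ there are at most $D$ anchored intervals with a given left endpoint. The number of aligned intervals is at most $\sum_q(N/q)\sqrt q\le2N$.

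For real $\ell\ge1$, the least $q$ with $L(q)\ge\ell$ satisfies

$$q\le4(\ell/R+\ell^{2/3}). \tag{6}$$

Given an integer $a\ge0$, round both $a$ and $\ell$ up to multiples of this $q$. Since $q$ divides $L(q)$, we obtain an aligned interval $[a',b']$ of length at least $\ell$, with $a'\ge a$ and

$$b'+1-a\le\ell+2q\le\ell\,(1+8/R+8\ell^{-1/3}). \tag{7}$$

Put into $\mathcal P$ the patterns

$$([a,b];\ ),\qquad([a,b];[a+1,b]),\qquad([a,b];[a,b'],[b'+1,b]),$$

where $[a,b]$ is anchored and $[a,b']$ is aligned. There are at most $4ND$ of them.

We show by induction that a tree with $s\le n$ nodes can be padded and drawn with any anchored root interval $[a,b]\subset[0,N]$ of length at least $F(s)$. A leaf uses the first pattern. A root with one child uses the second, since $F(s)-1\ge F(s-1)$.

For two subtrees of sizes $s_1\ge s_2$, apply (7) with $\ell=F(s_2)$. Because $\lfloor\log_2s_2\rfloor<\lfloor\log_2s\rfloor$ and $\ell\ge s_2$, the definition of $F$ gives $b'+1-a\le s_2F(s)/s$. Consequently

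$$b-(b'+1)\ge s_1F(s)/s\ge F(s_1).$$

Insert $a'-a$ nodes above the root to pass from $[a,b]$ to $[a',b]$. Then give $[a',b']$ to the smaller subtree and $[b'+1,b]$ to the larger. Both intervals are anchored, so the induction continues.

Finally, an interval $J$ allowed in the lemma has length $\ell\ge4096$, so (6) gives $q\le\ell/2$. Increase its left endpoint by one and round its right endpoint down to a multiple of $q$. The result is an anchored proper subinterval $J^*$ of length at least $\ell/2$. Adding the patterns $(J;J^*)$ as before finishes the proof. ∎

### Proof of Lemma 3

Take a tiling with at most $n$ tiles.

*Step 1: reduction to discs and products.* A *cap* is a piece that is a disc and has exactly one cut. This cut is either its whole boundary or an arc of it. Repeatedly erase the cut of a cap, merging the cap with its neighbor, until no piece is a cap. Call the resulting pieces *blocks*. By induction, each block consists of a central tile with caps attached along some of its cuts, and each attached cap is a union of tiles. Every remaining cut separates two different central tiles.

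Suppose that there is more than one block. For a block $Q$, let $e(Q)$ be its Euler characteristic minus half the number of its cuts that are arcs. These half-integers sum to $\chi(M)$. A piece that has a cut and has $e>0$ is a cap. Hence $e(Q)\le0$ for all blocks, and at most $2|\chi(M)|$ blocks have $e(Q)<0$.

A block with $e(Q)=0$ is a disc with two arcs, or an annulus or Möbius band with none. It is therefore a product or has a single cut. The adjacency graph of the blocks is connected, has degrees at most four, and has at most $2|\chi(M)|$ vertices of degree above two. So it has at most $2+4|\chi(M)|$ leaves. In all, at most $2+6|\chi(M)|$ blocks are not products. This bound also holds when there is only one block.

Call the blocks that are not products *special*. If there are none, declare one block special. The cuts of the central tiles of the special blocks form the *frame*. Each piece of the frame is one of these tiles, a cap, or a *band*, by which we mean a maximal chain of nonspecial blocks. A band is itself a product.

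The number of cuts in the frame is bounded in terms of $M$. By the classification of surfaces, there are only finitely many frames up to diffeomorphism, with their pieces labeled by these three kinds. Their number is bounded independently of $n$. Fix a representative of each, and move our frame to its representative. It remains to arrange the cuts inside the caps and bands. We do this by diffeomorphisms equal to the identity near the frame, so that they fit together on $M$.

*Step 2: caps.* For $I=[a,b]\subset[0,N]$, let $B_I$ be the closed disc in the $(t_1,t_2)$-plane with center $((a+b)/2,0)$ and radius

$$\frac{b-a}2+\frac14+\frac{b-a}{8N}.$$

Let $U_I=B_I\cap\{t_2\ge0\}$. Let $O_I$ be the image of $B_I$ under $(t_1,t_2)\mapsto(t_1,\eta+\eta^2t_2)$. For a sufficiently small fixed $\eta>0$, the following hold:

- Every $O_I$ lies in $\{t_2>0\}$.
- Sets belonging to disjoint intervals are disjoint.
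- If $I'\subsetneq I$, then $O_{I'}$ lies in the interior of $O_I$, and both $U_{I'}$ and $O_{I'}$ lie in $U_I$ away from its semicircle.

Identify each cap of each representative frame, once and for all, with $U_{[0,N]}$ if its cut is an arc, and with $O_{[0,N]}$ if its cut is a circle.

Every cut inside a cap bounds a smaller cap. The tiles in a cap therefore form a rooted tree with at most three children per node. Label each node "arc" or "circle" according to its outer cut. Circle nodes have only circle children. Order the children of each node so that the arcs among them appear in their order along $t_2=0$. If $\partial M=\emptyset$, there are only circle nodes, each has at most two children, and no order is needed. Padding the tree corresponds to adding parallel cuts.

Draw the tree by Lemma 2 with root interval $[0,N]$. Replace each interval $I$ by $U_I$ or $O_I$ according to its label. The resulting cuts have the same nesting, and the same order along the boundary, as the padded original cuts. Apply the Schoenflies theorem and isotopy extension, working down from the root. This gives a diffeomorphism that carries the original system to the new one and is the identity near the outer cut.

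Each resulting tile is determined by a pattern and at most four labels. So at most $16|\mathcal P|$ different tiles can arise in this cap.

*Step 3: bands.* Identify each band of each representative frame, once and for all, with $[0,N]\times[0,2N]$, with cuts at $t_1=0$ and $t_1=N$. If the cuts are circles, identify the top and bottom sides of this rectangle.

Suppose that the successive blocks in the band contain $s_1,\dots,s_j$ tiles. Let $u_i$ be the least power of two that is at least $2F(s_i)$. Since $F(s)/s$ is nondecreasing,

$$\sum_i5u_i\le20\sum_iF(s_i)\le20F(n)\le N.$$

Give the blocks consecutive vertical strips of widths $5u_i$, extending the last strip to $t_1=N$.

Two cuts of each central tile are the ends of its block, so the tile has at most two attached caps. If its strip starts at $a$, draw these caps as in Step 2 with root intervals $[a+u_i,a+2u_i]$ and $[a+3u_i,a+4u_i]$. Respect the order of caps attached to the same side, and reflect a cap by $t_2\mapsto2N-t_2$ if it is attached to the top side. As before, a diffeomorphism that is the identity near the ends of the band carries the padded original system to this one.

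A central tile is determined by $a$, $u_i$ and boundedly many further choices, which gives $O(N\log N)$ possibilities. Every other tile is determined by a pattern, its labels and a possible reflection.

Let $\mathcal D$ consist of all tiles that can arise in these three steps. The number of representative frames and the number of their pieces are bounded in terms of $M$. Hence $|\mathcal D|\le C_M(N\log N+|\mathcal P|)$. ∎

### Proof of Proposition 1

Assertion a) follows from Lemmas 1–3 with $n=3k$.

For b), the set $\{(x,h)\mid x\circ h\in\mathcal S\}$ is closed in the Polish space $C^\infty(M)\times\mathcal H$, and its first projection is $\mathcal X_{\mathcal S}$. We use the Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1). It states that an analytic subset of a product of Polish spaces has a selection over its first projection that is measurable for the $\sigma$-algebra generated by the analytic sets. Such a selection is universally measurable.

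Take such a selection, redefine it to be $\mathcal I$ on the closed set $\mathcal S$, and call it $\mathcal R$. Its synchronized space is exactly the convex set $\mathcal S\subset\mathcal X_{\mathcal S}$, and $\mathcal R=\mathcal I$ there. This proves b).

For c), start from any simple Morse function, create pairs of interior critical points, and perturb slightly. For large $k$ this gives a simple Morse function $x_0$ with $j\in\{k-1,k\}$ features $\tau_1,\dots,\tau_j$ whose values are distinct. Choose smooth functions $\beta_i$ with disjoint supports such that $\beta_i=1$ near $\tau_i$. For $u$ in a small cube about $0\in\mathbb R^j$, the function

$$x_u=x_0+\sum_iu_i\beta_i$$

is simple and has the same features. Their values are $x_0(\tau_i)+u_i$, in unchanged order.

Let $\dim\mathcal S'<k-1\le j$. The simple Morse functions in $\mathcal S'$ with exactly $j$ features and distinct feature values form an open subset of $\mathcal S'$. By the implicit function theorem, the increasing vector of feature values is a smooth function on this set. Its image therefore has Lebesgue measure zero in $\mathbb R^j$. Warping preserves this vector, so $P(x_u\in\mathcal X_{\mathcal S'})=0$ when $u$ is uniform on the cube. ∎

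### Proof of Proposition 2

*Step 1: a sequence with a fixed number of features.* Let $d=\dim M$. Embed $S^1\times\mathbb C\times\mathbb R^{d-3}$ as an open subset of an interior coordinate ball of $M$, with coordinates $(\phi,z,w)$ and $z=re^{i\psi}$. Put

$$f_0=(r^2-4)^2+|w|^2,\qquad V=\{f_0\le30\}.$$

The set $V$ is compact, and $30$ is a regular value. Extend $f_0|_V$ smoothly to $M$ so that it exceeds $30$ outside $V$. Choose the extension generically, so that $df_0\ne0$ on $\partial M$ and the features outside $V$ are nondegenerate with distinct values. Let $k_1$ be their number.

Take a smooth $\kappa:[0,\infty)\to[0,1]$ with $\kappa=1$ on $[0,4]$, $\kappa=0$ on $[12,\infty)$ and $|\kappa'|\le1/4$. For integers $j\ge1$, define

$$f_j=f_0+\kappa(f_0)(1-\cos\omega_j),\qquad\omega_j=j\psi-\phi,$$

where the added term is zero wherever $f_0\ge12$. In particular it vanishes near $z=0$, so $f_j$ is smooth. In $V\cap\{z\neq0\}$,

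$$df_j=\big[1+\kappa'(f_0)(1-\cos\omega_j)\big]\,df_0+\kappa(f_0)\sin\omega_j\,d\omega_j.$$

The bracket is at least $1/2$. Also, $df_0$ involves only $dr$ and $dw$, while $d\omega_j$ involves only the angles. The critical set of $f_j$ in $V$ thus consists of the three circles

$$Z_j=\{r=2,\ w=0,\ \omega_j=0\},\qquad\{r=2,\ w=0,\ \omega_j=\pi\},\qquad\{z=0,\ w=0\}.$$

The first two are parametrized by $\psi$. The critical values are $0$, $2$ and $16$, and the Hessian is nondegenerate in the normal directions.

Near each circle, add a small multiple of a cut-off cosine of its parameter. This standard Morse–Bott perturbation replaces the circle by two nondegenerate critical points with distinct values. We obtain $x_j\in\mathcal X_{k_0}$, where $k_0=k_1+6$, with $\|x_j-f_j\|\le1/8$. There is an integer $B$ such that $\|x_j\|\le B$ for all $j$.

*Step 2: separation.* Suppose that $\|f_i\circ g-f_j\|\le1$ for some $i,j\ge1$ and a homeomorphism $g$. We show that $i=j$.

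Write $E_j(a)=\{f_j\le a\}$. For $16<a\le30$, this set equals $\{f_0\le a\}$, which is the product of $S^1$ with a contractible set. The winding number in $\phi$ identifies its first homology group with $\mathbb Z$, compatibly with inclusions. The assumption gives maps

$$E_j(20)\xrightarrow{\ g\ }E_i(21)\xrightarrow{\ g^{-1}\ }E_j(22)$$

whose composite is the inclusion. Hence $g$ multiplies winding numbers in $E_j(20)$ by $\pm1$. Since $Z_j$ has winding number $j$, the loop $g(Z_j)$ has winding number $\pm j$.

On the other hand, $g(Z_j)\subset E_i(1)$. On this set $z\ne0$ and $\cos(i\psi-\phi)\ge0$. So along any loop in it, the winding number of $\phi$ is $i$ times that of $\psi$. Thus $i$ divides $j$. The same argument for $g^{-1}$ shows that $j$ divides $i$, and so $i=j$.

It follows that, for all homeomorphisms $h$ and $h'$,

$$\|x_i\circ h-x_j\circ h'\|>3/4\qquad\text{whenever }i\neq j. \tag{8}$$

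*Step 3: the distribution.* Let $\dim\mathcal S=p$. Let $G$ be the set of indices $j$ for which $\|x_j\circ h_j-y_j\|<1/4$ for some homeomorphism $h_j$ and some $y_j\in\mathcal S$. By (8), these $y_j$ are more than $1/4$ apart, and their norms are at most $B+1$. Comparing volumes of balls in $\mathcal S$ gives $|G|\le\Lambda^p$, where $\Lambda=8B+9$.

Choose a random index $j$ as follows. For each $l\ge1$, with probability $2(\varepsilon_l-\varepsilon_{l+1})$, draw it uniformly from $\{1,\dots,2\Lambda^l\}$. Assign the remaining probability $1-2\varepsilon_1$ to $j=1$. Set $x=x_j$.

For every $l\ge p$, at least half of the $l$-th uniform distribution lies outside $G$. Therefore

$$P(j\notin G)\ge\sum_{l\ge p}(\varepsilon_l-\varepsilon_{l+1})=\varepsilon_p,$$

which is (4). ∎
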